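# An Angle-Based Proof of Ultimate Boundedness for Semi-passive Velocity Field Control

Claude

*Autonomous unpublished manuscript*

**Abstract—** Semi-passive velocity field control steers a mechanical system along a time-varying velocity field while regulating its kinetic energy. The main theorem of Dang, Honji, and Wada states that, under bounded external forces, the tracking errors enter an explicit ball within an explicit time. Their proof passes through five lemmas. We give a short proof from one scalar equation for the angle between the actual and desired velocities. As in the original, the control law must remain well defined along the motion, the initial velocity must be nonzero and not opposite to the field, and the gains must satisfy explicit inequalities. Under the original hypotheses, which place the energy in a prescribed band, we obtain the stated formulas for the radius and the settling time. Exact solutions show that two corrections are necessary. One of the two constants chosen inside the original proof must be changed, and in general the energy reaches only a neighborhood of the band in finite time. Our proof also covers motions outside the band, under gain conditions that account for the energy-compensation force.

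**Index Terms—** Invariant cone, passivity, semi-passive velocity field control (SPVFC), uniform ultimate boundedness (UUB).

## I. Introduction

A robot in contact with an unknown environment must carry out its task while limiting the energy it can release. Passivity provides such a limit, but a passive robot slows down when friction drains its energy. A controller that replenishes the energy therefore needs guarantees on both the energy and the tracking errors.

Li and Horowitz introduced passive velocity field control in [1] and studied its geometry and robustness in [2]. Their controller exchanges energy with a fictitious flywheel and aligns the velocity with a desired field. Energy compensation was studied in [3], and a time-varying version with a fractional-power term in [4]. Dang, Honji, and Wada [5] then proposed the SPVFC law considered here. Their main result, [5, Theorem 4], asserts UUB of the position and velocity errors under disturbances. Their proof, the only one we know, bounds the derivatives of the energy and of a speed ratio and expands the vector dynamics of the velocity error. It then derives an invariant set from the resulting Lyapunov estimate [5, Lemmas 3–7].

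We instead differentiate the inner product of the actual and desired velocities. The feedforward term cancels, leaving a scalar equation for the angle between them. Invariance becomes a sign check, and the velocity error is given by the law of cosines. The equation holds for an arbitrary applied force, so the same argument works while energy compensation is active.

The argument also repairs two points in [5]. The derivative of the Lyapunov function there omits a cross term, which affects the constants. In addition, the finite-time claim of [5, Theorem 3], on which the tracking theorem relies, fails for the exact energy band. We prove corrected statements and give a counterexample for each point.

Several ingredients are borrowed. The inertia-metric viewpoint, the scaled velocity error, and the cancellations in Lemma 2 go back to [1], [2], and we claim no novelty for measuring alignment by an angle. The functions $V_2$ and $V_4$, the use of Young's inequality, the settling-time formulas, and the idea of bounding a normalized velocity error are taken from [5]. Our sign check is the classical locking argument for Adler's phase equation [6]. The contribution is the shorter route and the corrections.

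Section II fixes the setting and Section III contains the proofs. The counterexamples are in Section IV, and Sections V and VI discuss the scope of the result.

***Notations:*** $\|x\|$ is the Euclidean norm and $l_{\min}$ the smallest eigenvalue. For the inertia matrix $M$, we write $\langle x,z\rangle=x^\top Mz$ and $|x|_M=\sqrt{\langle x,x\rangle}$. The vector $\lfloor x\rceil^r$ has entries $\operatorname{sgn}(x_i)|x_i|^r$. Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

## II. Preliminaries

### A. Problem Formulation

A mechanical system with position $q\in\mathbb R^n$ is augmented by a flywheel with position $q_f$ and mass $m_f$. With $v=(\dot q,\dot q_f)$, the dynamics are

$$M\dot v+Cv=\tau+d, \tag{1}$$

where $M=\operatorname{diag}(M_0(q),m_f)$ is symmetric, $\dot M-2C$ is skew-symmetric, and $d=(\tau_{ext},0)$ is the external force. For a $C^2$ reference $q_d$, we assume

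$$0<mI\preceq M\preceq\bar mI,\qquad \|d\|\le D,\qquad \|\dot q_d\|\le\nu .$$

In [5], $D=\sqrt n\,\|\tau_{ext}\|_\infty$ and $\nu=\sqrt n\,\|\dot q_d\|_\infty$.

Let $e_p=q-q_d$. Given $E>0$ and a symmetric positive-definite gain $\psi$, the desired field is $V^a=(V,V_f)$, where

$$V=\dot q_d-\psi e_p,\qquad V_f=\sqrt{(2E-V^\top M_0V)/m_f}. \tag{2}$$

Thus $|V^a|_M^2=2E$. As in [5], we assume throughout that the closed-loop motion exists for $t\ge0$ and that the radicand in (2) is positive along it.

The energy, speed ratio, and errors are

$$k=\tfrac12|v|_M^2,\qquad \alpha=\sqrt{k/E},\qquad e_v=v-\alpha V^a,\qquad e_s=(e_p,e_v).$$

Keeping the names used in [5], we set

$$V_2=\tfrac12|e_v|_M^2,\qquad V_4=\tfrac12\|e_p\|^2+V_2,\qquad \Upsilon=\tfrac12\min\{1,m\},$$

so that $\Upsilon\|e_s\|^2\le V_4$. The aim is to bound $\|e_s\|$.

### B. Fundamental Theories

Skew-symmetry gives $\dot M=C+C^\top$. Hence any two curves $x,z$ satisfy the product rule

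$$\frac{d}{dt}\langle x,z\rangle=z^\top(M\dot x+Cx)+x^\top(M\dot z+Cz). \tag{3}$$

We also use a standard comparison fact.

**Lemma 1.** Suppose $\dot W\le-\Xi W+\Lambda$ for $t\ge t_0$, with $\Xi,\Lambda>0$. Let $\vartheta\in(0,1)$ and $L=\Lambda/((1-\vartheta)\Xi)$. Then $W(t)\le L$ whenever $t-t_0\ge\max\{0,W(t_0)-L\}/(\vartheta\Xi L)$.

*Proof:* Wherever $W\ge L$, we have $\dot W\le-\vartheta\Xi L$. So $W$ descends to $L$ at least at this rate and cannot rise above $L$ afterwards. ∎

## III. Main Results

### A. The SPVFC Law and Its Angle Equation

Put $P=MV^a$, $p=Mv$, and $w=M\dot V^a+CV^a$. The controller of [5] is

$$\tau=(R_1+R_2)v-s(k)G(v), \tag{4}$$

where

$$R_1=\frac{wP^\top-Pw^\top}{2E},\qquad R_2=\kappa(Pp^\top-pP^\top),\qquad G(v)=K_1v+K_2\lfloor v\rceil^r,$$

with $\kappa>0$ and $r=\zeta_1/\zeta_2\in(0,1)$. The function $s$ is $C^1$ and nondecreasing, and it vanishes exactly on the band

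$$B_1=[k_d-\delta_2,\;k_d+\delta_3].$$

It equals $-\eta_{\min}<0$ below the positive level $k_d-\delta_2-\delta_1$, and $\eta_{\max}>0$ above $k_d+\delta_3+\delta_4$.

We combine the disturbance and the compensation into one force,

$$f=d-s(k)G(v).$$

For $v\ne0$, define the speed, two $M$-unit vectors, and the angle $\theta\in[0,\pi]$ between them by

$$\rho=|v|_M=\sqrt{2k},\qquad y=\frac v\rho,\qquad u=\frac{V^a}{\sqrt{2E}},\qquad c=\cos\theta=\langle u,y\rangle .$$

**Lemma 2.** Along (1) and (4), $\dot k=v^\top f$. Wherever $v\neq0$, with $\omega=2\kappa\sqrt{Ek}$,

$$\dot\rho=y^\top f,\qquad \dot c=\omega(1-c^2)+\frac{(u-cy)^\top f}{\rho}. \tag{5}$$

*Proof:* The closed loop is $M\dot v+Cv=(R_1+R_2)v+f$, and $R_1,R_2$ are skew-symmetric. Applying (3) to $(v,v)$ gives $\dot k=v^\top f$, hence $\dot\rho=y^\top f$. Applying it to $(V^a,V^a)$ gives $w^\top V^a=0$, because $|V^a|_M$ is constant.

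Let $h=\langle V^a,v\rangle$. The definitions now give $V^{a\top}R_1v=-w^\top v$ and $V^{a\top}R_2v=\kappa(2E\rho^2-h^2)$. By (3),

$$\dot h=v^\top w+V^{a\top}\big((R_1+R_2)v+f\big)=\kappa(2E\rho^2-h^2)+V^{a\top}f .$$

Substituting $h=\sqrt{2E}\,\rho c$ yields $\dot\rho c+\rho\dot c=\omega\rho(1-c^2)+u^\top f$, which is (5). ∎

### B. Passivity and Its Conditions

This subsection and the next use the inequality

$$x^\top G(x)\ge\lambda_1\|x\|^2+\lambda_2\|x\|^{1+r}\quad\text{for all }x,\qquad \lambda_1,\lambda_2>0, \tag{6}$$

which is also used in [5]. It holds with $\lambda_i=l_{\min}(K_i)$ if both gains are symmetric positive definite and $K_2$ is diagonal, as in [4], because $\sum_i|x_i|^{1+r}\ge\|x\|^{1+r}$.

**Proposition 1** (cf. [5, Theorem 2])**.** Under (6), the closed loop is passive from $d$ to $v$, with storage $k$, while $k\ge k_d-\delta_2$.

*Proof:* There $s\ge0$, so $\dot k=v^\top d-s\,v^\top G(v)\le v^\top d$. ∎

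### C. Energy Boundedness Analysis

For $0<\sigma\le\min\{\eta_{\min},\eta_{\max}\}$, let $I_\sigma$ be the closure of $\{k:|s(k)|<\sigma\}$. This interval extends $B_1$ by at most $\delta_1$ below and $\delta_4$ above, and it shrinks to $B_1$ as $\sigma\to0$.

**Theorem 1.** Assume (6) and $k(0)>0$. Let $k_0=\min\{k(0),\min I_\sigma\}$ and

$$\gamma_1=\frac2{\bar m}\Big(\sigma\lambda_1-D\sqrt{\frac{\bar m}{2k_0}}\Big),\qquad \gamma_4=\sigma\lambda_2\Big(\frac2{\bar m}\Big)^{\frac{1+r}2}.$$

If $\gamma_1>0$, then $k$ moves monotonically toward $I_\sigma$ while outside it, and $k(t)\in I_\sigma$ for all

$$t\ge T_E:=\frac{2}{\gamma_1(1-r)}\left|\ln\frac{\gamma_1k(0)^{(1-r)/2}+\gamma_4}{\gamma_1k_*^{(1-r)/2}+\gamma_4}\right|, \tag{7}$$

where $k_*$ is the point of $I_\sigma$ nearest to $k(0)$.

*Proof:* Suppose $k\ge k_0$ and $k\notin I_\sigma$. Then $|s|\ge\sigma$ and $\|v\|^2\ge2k/\bar m\ge2k_0/\bar m$, so

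$$\operatorname{sgn}(s)\,\dot k\le D\|v\|-\sigma\lambda_1\|v\|^2-\sigma\lambda_2\|v\|^{1+r}\le-\gamma_1k-\gamma_4k^{(1+r)/2}.$$

Decreasing $k_0$ slightly keeps $\gamma_1$ positive, so $\dot k>0$ just below $k_0$ as well. Hence $k$ never falls below $k_0$, moves toward $I_\sigma$, and cannot leave it. The entry time is at most

$$\left|\int_{k_*}^{k(0)}\frac{dk}{\gamma_1k+\gamma_4k^{(1+r)/2}}\right|,$$

and the substitution $z=k^{(1-r)/2}$ gives (7). ∎

*Remark 1:* Formula (7) has the form of the settling times in [5, Theorem 3], with $I_\sigma$ in place of $B_1$. Section IV-A shows that an enlargement is necessary. For the simulation parameters of [5], $B_1=[9,11]$ and $I_\sigma\subseteq[8.99,11.01]$.

### D. Uniform Ultimate Boundedness Analysis

Fix an energy interval $[k_-,k_+]\subset(0,\infty)$. While $k$ lies in it, $\|f\|$ is at most

$$F=D+\max_{k_-\le k\le k_+}|s(k)|\cdot\max_{m\|x\|^2\le2k_+}\|G(x)\| .$$

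In particular, $F=D$ for the interval $B_1$. Given $\bar\theta\in(0,\pi)$ and $\mu>0$, put

$$\omega_-=2\kappa\sqrt{Ek_-},\qquad a=l_{\min}(\psi)\sqrt{k_-/E},\qquad b=\frac F{\sqrt{2mk_-}},$$

$$g=\nu\max_\pm\big|\sqrt{k_\pm/E}-1\big|,\qquad \bar e=2\sqrt{k_+(1-\cos\bar\theta)/m},$$

$$\chi_1=2a-1,\qquad \chi_2=\omega_-(1+\cos\bar\theta)-b-\frac\mu m,\qquad \chi=\min\{\chi_1,\chi_2\}.$$

**Theorem 2.** Suppose that $k(t)\in[k_-,k_+]$ for all $t\ge t_0$, and that

$$\theta(t_0)\le\bar\theta,\qquad \omega_-\sin\bar\theta>b. \tag{8}$$

Then $\theta(t)\le\bar\theta$ for all $t\ge t_0$. Moreover, take either pair of constants

$$\text{(a)}\quad \Xi=\chi,\qquad \Lambda=\frac{(g+\bar e)^2}2+\frac{F^2}{2\mu};$$

$$\text{(b)}\quad \Xi=\chi-\frac1{\sqrt m},\qquad \Lambda=\frac{g^2}2+\frac{F^2}{2\mu}.$$

If $\Xi,\Lambda>0$, then for every $\vartheta\in(0,1)$,

$$\|e_s(t)\|\le B:=\sqrt{\frac{\Lambda}{(1-\vartheta)\Upsilon\Xi}}\qquad\text{whenever}\qquad t-t_0\ge T_s:=\frac{\max\{0,V_4(t_0)-\Upsilon B^2\}}{\vartheta\,\Xi\,\Upsilon B^2}. \tag{9}$$

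*Proof:* By the definition of $b$, every vector $x$ satisfies $|x^\top f|/\rho\le b|x|_M$.

*Angle.* Since $|u-cy|_M=\sin\theta$, equation (5) gives

$$\dot c\ge\sin\theta\,(\omega_-\sin\theta-b).$$

By (8), the right side is positive for $\theta$ near $\bar\theta$. Thus $\theta$ decreases there and can never exceed $\bar\theta$.

*Velocity.* We have $e_v=\rho(y-u)$, so $V_2=\rho^2(1-c)$. In particular, $\|e_v\|\le\bar e$. Differentiating this product with (5), and using $e_v^\top f\le\mu V_2/m+F^2/(2\mu)$, we get

$$\dot V_2=-\omega(1+c)V_2+\frac{y^\top f}{\rho}V_2+e_v^\top f\le-\chi_2V_2+\frac{F^2}{2\mu}. \tag{10}$$

*Position.* Let $e_v'$ denote the first $n$ entries of $e_v$. From $\dot q=\alpha V+e_v'$ we obtain $\dot e_p=-\alpha\psi e_p+(\alpha-1)\dot q_d+e_v'$. Hence

$$\frac d{dt}\frac{\|e_p\|^2}2\le-a\|e_p\|^2+\|e_p\|\,(g+\|e_v\|). \tag{11}$$

The last term is at most $\frac12\|e_p\|^2+\frac12(g+\bar e)^2$. It is also at most $\frac12\|e_p\|^2+\frac12g^2+V_4/\sqrt m$. Adding (10) and (11) therefore gives $\dot V_4\le-\Xi V_4+\Lambda$ for (a) and (b), respectively. Lemma 1 with $L=\Upsilon B^2$ yields (9). ∎

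*Remark 2 (Recovery of [5, Theorem 4]):* The tracking analysis of [5] takes place with $k\in B_1$, since its Lemma 6 is established only there. So take $[k_-,k_+]=B_1$ and $F=D$.

The function $V_3=V_2/(4k)$ of [5] equals $\sin^2(\theta/2)$. Writing its threshold as $\bar V_3=\sin^2(\bar\theta/2)$ turns the initial condition of [5, Lemma 7] into the first part of (8). The design condition (43) of that lemma, with $\mu_2=\mu$ and with $\alpha$ and $l_{\min}(M)$ at their lower bounds, implies

$$2\omega_-(1-\bar V_3)>\frac\mu m+\frac{D^2}{8\mu k_-\bar V_3}\ge\frac b{\sqrt{\bar V_3}} .$$

Hence $b<2\omega_-\sqrt{\bar V_3(1-\bar V_3)}=\omega_-\sin\bar\theta$, which is the second part of (8).

Finally, [5] requires its own $\chi_1$ and $\chi_2$ to be positive. At the same lower bounds, its $\chi_1$ equals ours, and its $\chi_2$ is ours with $b$ increased to $b\sqrt{k_+/k_-}$. Case (a) therefore proves the stated radius and time formulas under the hypotheses of [5]. Our $\Xi$ is at least as large, and $\Lambda$ is a function of $\nu$ and $D$ that does not involve $\kappa$ or $\psi$.

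*Remark 3 (Constants):* The values of $\Xi$ and $\Lambda$ are fixed in [5] only inside the proof, where the term $e_p^\top e_v'$ is omitted. Section IV-B shows that they cannot both be kept. Case (a) keeps the rate and enlarges $\Lambda$. Case (b) lowers the rate and keeps $\Lambda$, except that $|\alpha-1|$ is maximized over both endpoints of the band instead of being evaluated at the upper one.

*Remark 4 (Arbitrary initial energy):* Under the assumptions of Theorem 1, the energy hypothesis of Theorem 2 holds from $t_0=0$. It suffices to take the smallest interval containing $k(0)$ and $I_\sigma$. Neither this interval nor $F$ depends on $\kappa$ or $\psi$. So if $\theta(0)<\pi$, one can fix $\bar\theta\in(\theta(0),\pi)$, and then (8) and $\Xi>0$ are explicit lower bounds on $\kappa$ and $l_{\min}(\psi)$. This gives (9) from time zero without [5, Theorem 3]. The theorem can be applied again at $t_0=T_E$ with the interval $I_\sigma$.

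Even when case (b) is unavailable, the term $\bar e$ in case (a) can be dropped in the limit, at the cost of an absolute factor.

**Corollary 1.** Assume the energy hypothesis of Theorem 2, condition (8), and $\chi>0$. With $\Lambda$ as in case (b),

$$\limsup_{t\to\infty}\|e_s(t)\|^2\le\frac{6\Lambda}{\Upsilon\chi}.$$

*Proof:* By (10), $\limsup\|e_v\|\le\varepsilon:=F/\sqrt{m\mu\chi_2}$. By (11), $\limsup\|e_p\|\le(g+\varepsilon)/a$. Since $a^2\ge\chi_1$ and $a>1/2$,

$$\limsup\|e_s\|^2\le\big(g/\sqrt{\chi_1}+\sqrt5\,\varepsilon\big)^2\le6\big(g^2/\chi_1+\varepsilon^2\big)\le\frac{6\Lambda}{\Upsilon\chi}.\qquad ∎$$

### E. Power Flow Constraint

**Corollary 2.** Under the assumptions of Theorem 2, the exchanged power satisfies $|\dot q^\top\tau_{ext}|\le D\sqrt{2k_+/m}$ for $t\ge t_0$. For $t\ge t_0+T_s$, it also satisfies $|\dot q^\top\tau_{ext}|\le D(\alpha\|V\|+B)$.

*Proof:* Use $m\|\dot q\|^2\le2k_+$ for the first bound, and $\dot q=\alpha V+e_v'$ with (9) for the second. ∎

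The second bound implies that of [5, Corollary 1], with the corrected radius $B$.

## IV. Analytical Examples

Both examples use $n=1$, $M=I_2$, $C=0$, $q_d\equiv0$, and $K_i=\lambda_iI_2$ with arbitrary $\lambda_i>0$.

### A. The Band $B_1$ Need Not Be Reached

Let $d=0$, and consider motions with $q\equiv0$ and $\dot q_f=\rho>0$. The field $V^a=(0,\sqrt{2E})$ is constant and parallel to $v$, so $R_1=R_2=0$. The closed loop reduces to

$$\dot\rho=-s(\rho^2/2)\,(\lambda_1\rho+\lambda_2\rho^r).$$

The right side is locally Lipschitz for $\rho>0$, and both endpoints of $B_1$ correspond to equilibria. By uniqueness, a solution starting outside $B_1$ never enters it, whatever the gains. Thus [5, Theorem 3] fails as stated. Its proof needs the infimum of $|s|$ outside $B_1$ to be positive, but that infimum is zero.

### B. The Cross Term Cannot Be Omitted

Take $E=k_d=\frac12$, $\kappa=\psi=\mu=1$, and $\tau_{ext}\equiv D$, with

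$$D=\delta_2=\delta_3=\bar V_3=\vartheta=0.01 .$$

Consider $q\equiv D$ and $\dot q_f\equiv1$. Then $k=k_d$, $s=0$, and $\alpha=1$. The field $V^a=(-D,\sqrt{1-D^2})$ is constant, so $R_1=0$, while

$$R_2v=V^a-\sqrt{1-D^2}\,v=(-D,0)=-d .$$

This motion therefore solves the closed loop. It has $e_p=e_v'=D$, so $\|e_s\|^2\ge2D^2$ at all times.

The hypotheses of the tracking analysis in [5] hold. The energy stays in $B_1$, and $V_3=(1-\sqrt{1-D^2})/2<\bar V_3$. Condition (43) there is met because $\kappa>(1.02+\kappa^*)/1.96$ when its free constant $\kappa^*>0$ is small.

The constants chosen in that proof satisfy $\chi_1>0.97$, $\chi_2>0.94$, $\Lambda=D^2/2$, and $\Upsilon=\frac12$. They give a squared radius below $D^2/(0.99\cdot0.94)<1.1D^2$. The solution never enters that ball.

## V. Discussion and Limitation

Lemma 2 and the three steps of Theorem 2 replace Lemmas 3–7 of [5] and the proof of its Theorem 4. The saving comes from treating the angle first. The inner product $\langle V^a,v\rangle$ does not contain $\alpha$, so neither $\dot\alpha$ nor $\dot e_v$ has to be computed. Invariance needs no Lyapunov estimate, because it only compares the restoring rate $\omega_-\sin\bar\theta$ with the bound $b$ on the turning rate caused by the force.

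Two limitations remain. First, outside $B_1$ the compensation force can turn the velocity, so our gain conditions there involve $F$ rather than $D$. We do not claim that the numerical gain conditions of [5] suffice during that phase.

Second, positivity of the radicand in (2) is assumed, as it is in [5]. It can sometimes be verified in advance. Our estimates hold on any interval where the controller is defined, and (11) gives $\|e_p\|\le\bar p:=\max\{\|e_p(t_0)\|,(g+\bar e)/a\}$. Under (8) and the energy hypothesis, the radicand therefore stays bounded away from zero for $t\ge t_0$ if $\bar m(\nu+\|\psi\|\bar p)^2<2E$.

## VI. Conclusion

Under explicit conditions on the gains and the initial angle, and while the controller remains well defined, the ultimate bound and settling time for SPVFC follow from a scalar angle equation and the law of cosines. The proof recovers the main theorem of [5] with a necessary correction of its constants. Combined with Theorem 1, it also applies to motions whose energy never enters the prescribed band.
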